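# The Size–Depth Tradeoff for Inductive Learning on Large Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A transductive embedding method records the position of every node in a table. An inductive method such as GraphSAGE must recompute that position from shared parameters and a sampled neighborhood. We determine how many parameters this takes in a two-community block model whose node features are pure noise.

Let $S$ be the sample size, $\theta$ the correlation between neighboring labels, and $K$ the depth. Beating random guessing takes $n^{1+o(1)}/(S\theta^2)^K$ bits of parameters, as long as the receptive field is polynomially smaller than $n$ and this model size is polynomially larger than $\sqrt n$. The lower bound holds for every architecture and training procedure, even one that sees the whole graph and all labels. It needs only that the sampler withholds one random neighbor of each node.

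If $S\theta^4\le1$, the model therefore never gets below $n^{1/2-o(1)}$ bits with such a receptive field. If $S\theta^4>1$, a second and faster regime begins at $\sqrt n$ bits. We give a new predictor for that regime and prove it optimal when the degrees are large enough.

## 1 Introduction

Embedding methods such as DeepWalk [2] train one vector per node, so the model grows with the graph. GraphSAGE, introduced by Hamilton, Ying and Leskovec [1], replaces this table with a single function that samples a few neighbors per node and aggregates over $K$ hops.

Hamilton et al. point out that such a function has to capture a node's global position as well as its local role. Their theory addresses the local role. They show that distinct features, even random ones, suffice to compute clustering coefficients, with a model whose dimension may be of the order of the number of nodes. They also observe that some accuracy survives when the features are replaced by noise. This leaves the global question open. *If features only identify nodes, how much of the embedding table can aggregation replace?*

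One strategy is to memorize a few labels and propagate them. But training could store anything else: sketches of eigenvectors, landmarks, lists of misleading edges, or parity checks that a node decodes with the help of its neighborhood. Generic arguments about computation with advice show only that the model size $m$ and the receptive field satisfy $mS^K\gtrsim n$. Past that point, the parameters can say a great deal about every receptive field. The difficulty is to show that almost none of this information concerns the node being classified.

**Present work.** We find the tradeoff for a directed block model. Put

$$\kappa=S\theta^2>1,\qquad \gamma=\log_S\kappa\in(0,1).$$

At depth $K=\lfloor\beta\log_S n\rfloor$ with $0<\beta<1$, the critical model size is $n^{\mu+o(1)}$, where

$$
\mu=\begin{cases}1-\gamma\beta, & 2\gamma\beta<1,\\[4pt] \dfrac{\gamma(1-\beta)}{2\gamma-1}, & 2\gamma\beta\ge1.\end{cases}\tag{1}
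$$

In the first regime, each layer multiplies the reading cost by $S$ but divides the model size only by $\kappa$. For $S=25$ and $\theta=0.4$, a layer costs a factor of 25 and saves a factor of 4, and $\mu>0.56$ for every $\beta<1$. The second regime exists only when $S\theta^4>1$. There, overlaps between different branches of the receptive field let the predictor enlarge its table of labels at inference time.

The upper bounds and the first lower bound hold for every degree greater than $S$. Our lower bound for the second regime requires polynomially large degrees.

## 2 Related work

**Expressive power and sampling.** Random features make graph networks universal on graphs of bounded size [3], though there are obstructions across sizes [4]. Loukas [5] proves depth–width bounds from communication constraints. We allow unlimited width and communication, and count the information stored by training. Sato et al. [6] bound the error made by sampling in a fixed network.

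**Local community detection.** The ratio $S\theta^2$ is the Kesten–Stigum ratio for broadcasting on trees [7, 8]. Local algorithms have been studied with randomly revealed labels [9] and with informative features [10]. Our upper bound in the first regime is the classical counting estimator from this literature. In those works, the side information has a prescribed form. Here it is an arbitrary function of the labeled graph.

**Clustering oracles and advice.** Clustering oracles [11] answer community queries after preprocessing. The closest work is that of Shen et al. [12], whose oracles trade memory against query time, with a product of about $n$ on very well-clustered graphs. Presampling [13] is the standard route to lower bounds at that product scale. Chiplunkar et al. [14] show that noise raises the query exponent for cluster testing, in a model without advice. To our knowledge, ours are the first matching exponents for model size against depth at constant noise.

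**Techniques.** We use the information-percolation method of Polyanskiy and Wu [15]; see also [16]. That method needs observation noise independent of the side information, which fails when the model is trained on the graph. Most of our proof removes this obstacle. We also use stacks of random choices in the manner of Diaconis and Fulton [17]. Our predictor adapts the subsampled power iteration of Feldman, Perkins and Vempala [18].

## 3 Setting and proposed method

Throughout, the integer $S\ge2$ and $\theta\in(0,1)$ are fixed, with $\kappa>1$. Positive constants $c,C$ may depend on fixed parameters and change from line to line. Information is measured in nats.

### 3.1 Graph and sampler

Let $V=\{1,\dots,n\}$ with $n$ even. The labeling $\sigma\in\{\pm1\}^V$ is uniform among those with two equal communities. Given $\sigma$, each node $u$ has an adjacency list of $\Delta>S$ slots, filled independently from

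$$P_\sigma(u,x)=\frac{1+\theta\sigma_u\sigma_x}{n}.$$

These lists form the directed graph $G$. The degree $\Delta$ may depend on $n$.

**Neighborhood definition.** At inference time, the sampler picks $S$ distinct slots of each list uniformly at random, independently across nodes and independently of training. Their entries form $\mathcal N(u)$. One sample is used for all layers, whereas [1] resamples at each layer. The *receptive field* $\mathcal T_K(v)$ is the $S$-ary tree of node names obtained by following $\mathcal N$ for $K$ steps from $v$.

### 3.2 Models

A model of size $m$ and depth $K$ consists of two possibly randomized maps, fixed before the graph is drawn:

- a training procedure that takes $(G,\sigma)$ to $W\in\{0,1\}^m$;
- a predictor $f(W,\mathcal T_K(v))\in\{\pm1\}$.

For a uniform node $v$, the model's advantage is $\mathrm{Adv}=\mathbb E[\sigma_v f]$, and its accuracy is $(1+\mathrm{Adv})/2$. The definition covers all aggregators and widths, and any learned rule for choosing what to read within the receptive field.

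Node names play the role of distinct noise features. Our predictor needs only to compare nodes for equality and to recognize the stored nodes. With continuous random features, fingerprints do this at the cost of a factor $O(\log n)$ in size.

### 3.3 Prediction algorithm

Training stores the labels $\sigma_1,\dots,\sigma_m$. Let $\mathbf e_x$ be the standard basis of $\mathbb R^V$. For $F\subseteq V$ and $r\in\{1,2\}$, define the centered histogram of $r$-th neighbors,

$$\mathbf c_r(F)=\sum_{u\in F}\Big(\mathbf e_{\mathcal N(u)_r}-\frac1n\mathbf 1\Big).$$

> **Algorithm 1.** Input: a node $v$ and integers $T\ge0$ and $0\le j<K$.
>
> 1. Put $A_0=\{v\}$. For $k<K-1$, let $A_{k+1}$ consist of the nodes outside $A_0\cup\dots\cup A_k$ that occur exactly once in the sampled lists of $A_k$. Each such node has a unique parent.
> 2. Color the nodes of $A_{K-1}$ independently and uniformly with $0,\dots,T$. Let $F_0$ be those of color $0$. For $a\in A_{K-1-j}$, let $F_{a,t}$ be the descendants of $a$ of color $t$.
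> 3. Set $\mathbf h=(\sigma_1,\dots,\sigma_m,0,\dots,0)$.
> 4. For $t=1,\dots,T$, set $\mathbf h\leftarrow\sum_a\langle\mathbf c_1(F_{a,t}),\mathbf h\rangle\,\mathbf c_2(F_{a,t})$.
> 5. Output the sign of $\langle\mathbf c_1(F_0),\mathbf h\rangle$.

With $T=0$, this adds up stored labels at the boundary of the receptive field. Step 4 uses the current table to estimate which community each branch favors. It then uses those estimates to build a better table.

## 4 Theoretical analysis

**Theorem 1.** *Fix $\beta\in(0,1)$ and $\epsilon>0$. Let $K=\lfloor\beta\log_S n\rfloor$, and define $\mu$ by (1).*

*(a) For every $\Delta>S$, Algorithm 1 with suitable $T,j$ and at most $n^{\mu+\epsilon}$ stored labels has accuracy at least $p_*-o(1)$. Here $p_*>1/2$ depends only on $S$ and $\theta$.*

*(b) If $2\gamma\beta<1$, then for every $\Delta>S$, every model of depth $K$ and size at most $n^{\mu-\epsilon}$ has accuracy $1/2+o(1)$. If $2\gamma\beta\ge1$, the same holds whenever $\Delta\ge n^{\mu+\beta-1}$.*

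Part (b) follows from two inequalities that also apply at constant depth.

**Theorem 2.** *Fix $\delta>0$. If $S^K+\kappa^{2K}\le n^{1-\delta}$, then for every $\Delta>S$,*

$$\mathrm{Adv}^2\le Ce^{C\sqrt K}\,\frac{\kappa^K(m+\kappa^K)}{n}.$$

**Theorem 3.** *If $S^K\le n/8$, then for every $\Delta>S$ and $0\le j\le K$,*

$$\mathrm{Adv}^2\le\frac Cn\Big(mS^{K-j}\kappa^j+\sum_{i=0}^{j-1}S^{K-i}\kappa^{2i}+\frac{mS^K}{\Delta}\Big).$$

Both proofs use only that $I(G,\sigma;W)\le m$. They therefore cover informative features too. If features are drawn independently given the labels, with $\iota$ nats of label information per node, we can include all of them in $W$ and replace $m$ by $m+n\iota$.

The proof of Theorem 2 has three steps.

1. A withheld neighbor makes a typical sampled list almost independent of $W$, even given all other sampled lists. We can therefore redraw a small part of the receptive field at little cost.
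2. Next to each subtree hanging from that part, we place a decoy from the opposite community. This produces the independent noise that percolation needs. It loses a constant factor, so we do it only once every $\sqrt K$ layers.
3. The same argument, applied along single paths, bounds what overlapping branches reveal about one another.

Full proofs are in the appendices.

## 5 Conclusion

With uninformative features, aggregation replaces an embedding table at the Kesten–Stigum rate. Above $\sqrt n$ bits, no architecture or training procedure improves on the exponent achieved by memorizing labels. Below $\sqrt n$ bits, the overlaps within a receptive field give a further polynomial saving when $S\theta^4>1$.

We have not proved the second lower bound for small degrees. Our argument also leaves open undirected graphs, and the case $\Delta=S$ in which nothing is withheld.

# Appendices

## A Information inequalities

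We begin with two known tools and a consequence for the sampler.

The Hellinger distance, defined by $\mathsf H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, is a metric, and $\mathsf H^2$ is at most the relative entropy. Let $s$ be a uniform sign, let $O$ be an observation with conditional laws $P_\pm$, and put $\phi=\mathbb E[s\mid O]$. Then

$$I(s;O)\ \text{ and }\ \mathsf H^2(P_+,P_-)\quad\text{both lie in }\big[\tfrac12\mathbb E\phi^2,\ \mathbb E\phi^2\big].\tag{2}$$

In particular, the squared advantage of any prediction of $s$ is at most $2I(s;O)$. If $s'$ is also uniform and the laws of $(s,O)$ and $(s',O')$ are at Hellinger distance $h$, the triangle inequality gives

$$I(s;O)\le C\big(I(s';O')+h^2\big).\tag{3}$$

**Lemma 1.** *Let $X_1,\dots,X_L$ be independent and let $D$ be arbitrary.*

*(a) $I(X_A;D\mid X_{A^c})\le\sum_{i\in A}I(X_i;D\mid X_{-i})$.*

*(b) $\sum_{i\notin A}I(X_i;D\mid X_A)\le I(X;D)$.*

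*(c) Over disjoint sets $A,B$ of given sizes with $|A|+|B|\le L/2$, the average of $I(X_A;D\mid X_B)$ is at most $2|A|\,I(X;D)/L$.*

*Proof.* For $i\notin A$, the increment $I(X_i;D\mid X_A)=I(X_i;D,X_A)$ increases with $A$. The chain rule gives (a) and (b). For (c), add the elements of $A$ one at a time and apply (b) at each step. ∎

**Lemma 2 (information percolation, following [15]).** *Let a multigraph have vertex set $U$, carrying independent uniform signs $\tau$. Let $D$ be arbitrary. For each edge $e=ab$, let $Y_e=\tau_a\tau_b\xi_e$, where the $\xi_e$ are independent signs of mean $\theta$, independent of $(\tau,D)$. Open each edge independently with probability $\theta^2$, and let $\mathcal C$ be the open cluster of $p\in U$. Then*

$$I(\tau_p;D,Y)\le\mathbb E\min\{1,\ I(\tau_{\mathcal C};D\mid\tau_{U\setminus\mathcal C})\}.$$

*Proof.* We use the strong data-processing inequality for the binary symmetric channel [19]: if $X$ is a sign and $\xi$ is a sign of mean $\theta$ independent of $(Z,X)$, then $I(Z;X\xi)\le\theta^2I(Z;X)$.

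Apply it to one edge at a time, conditionally on the other observations. The information about $\tau_p$ can only increase when $Y_e$ is replaced by $\tau_a\tau_b$ on open edges and erased on closed ones.

The open products are determined by $\tau_{U\setminus\mathcal C}$ and $(\tau_p\tau_a)_{a\in\mathcal C}$, which together are independent of $\tau_p$. Given these variables, the information in $D$ about $\tau_p$ is at most $I(\tau_{\mathcal C};D\mid\tau_{U\setminus\mathcal C})$. It is also at most $\log2$. ∎

**Lemma 3.** *Let $\mathcal N(-u)$ denote the sampled lists of all nodes other than $u$. Then*

$$\sum_u I\big(\mathcal N(u);W\mid\sigma,\mathcal N(-u)\big)\le\frac{Sm}{\Delta-S}\le\frac{Cm}{\Delta}.$$

*Proof.* Given $\sigma$, the $n\Delta$ entries of $G$ are independent. The choice $\Pi$ of sampled slots is independent of $(\sigma,G,W)$. It is also independent of $(\sigma,\mathcal N)$, so conditioning on $\Pi$ can only increase each summand. After doing so, expand the summand for $u$ into $S$ increments, one per sampled slot.

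Let $x$ be a uniform unsampled slot of $u$. Given the first $r-1$ sampled slots of $u$, the slot $x$ has the same law as the $r$-th. Increments increase with conditioning, so each of the $S$ increments is at most $I(G_x;W\mid\sigma,G_\Pi,\Pi,x)$. By Lemma 1(b), these last quantities sum over $u$ to at most $I(G;W\mid\sigma)/(\Delta-S)$. ∎

## B Redrawing part of a receptive field

**Branching walks.** A list for $u$ is *fresh* if it consists of $S$ independent draws from $P_\sigma(u,\cdot)$, independent of everything else given $\sigma$. A *branching walk* assigns a name $u_p\in V$ to each position $p$ of a tree, using a fresh list to name each set of children.

If the root is uniform, the labels $s_p=\sigma_{u_p}$ form the *broadcast process*. That is, the root sign is uniform, and the products $\xi_{pp'}=s_ps_{p'}$ along edges are independent with mean $\theta$. This process is independent of $\sigma$. Given both, the names are independent and uniform in their communities.

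**Pairing.** Let $\pi$ be a uniform perfect matching between the communities, independent of everything else given $\sigma$. The *orientation* of a pair is the label of its smaller member. Given $\pi$, the $n/2$ orientations are independent uniform signs.

**Forests.** Give each node $u$ a stack with $\mathcal N(u)$ on top and infinitely many fresh lists below. Given named roots with heights at most $K$, grow complete $S$-ary trees of those heights as follows. Process the non-leaf positions in order of decreasing height, breaking ties by any fixed rule. At a position named $u$, remove the top list of $u$'s stack and use it to name the children.

Roots are always drawn independently, uniformly from $V$ or from a prescribed community.

**Lemma 4.** *(a) A forest determines the forest grown from the same stacks after deleting roots, lowering their heights or changing the tie-breaking rule.*

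*(b) The tree grown from $v$ with height $K$ determines $\mathcal T_K(v)$.*

*(c) Given $\sigma$, the trees of a forest are independent branching walks.*

*Proof.* Let $c_k(u)$ count the positions named $u$ of height at least $k$. For $k\ge1$, they use the top $c_k(u)$ lists of $u$. Hence $c_k(u)$ is the number of roots named $u$ of height at least $k$, plus the number of occurrences of $u$ in the top $c_{k+1}(x)$ lists of all nodes $x$.

By downward induction, $c_k$ is independent of tie-breaking and monotone in the roots and their heights. This proves (a). The same recursion gives $c_{K-i}(u)\ge1$ whenever $u$ is reachable from $v$ in $i\le K$ steps of $\mathcal N$, which proves (b). Part (c) holds because no list is used twice. ∎

A forest can still depend strongly on $W$. Let $\Gamma$ be a set of non-leaf positions in one tree, closed under taking parents, and let $\Gamma_k$ be its part at depth $k$. In the *$\Gamma$-fresh forest*, positions in $\Gamma$ receive fresh lists and leave the stacks untouched.

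**Lemma 5.** *The laws of $(\sigma,\pi,W,\text{forest})$ for the ordinary and $\Gamma$-fresh forests are at Hellinger distance at most*

$$C\sqrt{\frac{m}{n\Delta}}\ \sum_k\sqrt{|\Gamma_k|}.$$

*Proof.* We compare the procedures for $\Gamma_{<k}$ and $\Gamma_{\le k}$. In both, the set $A$ of names on $\Gamma_k$ comes from a fresh branching walk. Given $\sigma$, it is independent of $W$ and the stacks, and it contains each node with probability at most $2|\Gamma_k|/n$.

In either procedure, replace the original top lists of all nodes in $A$ by fresh lists, keeping $W$ unchanged. The relative entropy of this change is at most

$$I\big(\mathcal N(A);W\mid\sigma,\mathcal N(V\setminus A),A\big)\le\frac{Cm|\Gamma_k|}{n\Delta},$$

by Lemmas 1(a) and 3.

After the replacement, the two procedures have the same law. Every position named in $A$ receives a new fresh list, whether or not it uses a stack, and all other positions are treated identically. Now sum over $k$ using the triangle inequality. ∎

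## C Proof of Theorem 2

A *context of size $t$* consists of $t$ roots of height $K$, each drawn from a prescribed, known community. Add a uniform root $v$ of height $k$, and define

$$a_k(t)=\max_{\text{contexts of size }t}I(\sigma_v;W,\pi,\text{forest}).$$

By Lemma 4, $a_k(t)$ is nondecreasing in both arguments, and $\mathrm{Adv}^2\le2a_K(0)$. We first prove two lemmas:

- Lemma 6 bounds the information about a position in terms of the subtrees around it.
- Lemma 7 bounds $a_0$ in terms of the information about positions in the context.

**Lemma 6.** *Grow a tree from a uniform root $o$, together with a context of size $t$. Take $\Gamma$ in this tree as above. Let $\bar\Gamma$ consist of $o$ and all children of positions in $\Gamma$, and put $L=|\bar\Gamma|$. For $p'\in\bar\Gamma$, let $k(p')$ be $0$ if $p'\in\Gamma$, and the height of $p'$ otherwise. Then for $p\in\bar\Gamma$,*

$$I(\sigma_{u_p};W,\pi,\text{forest})\le C\sum_{p'\in\bar\Gamma}\theta^{2\,\mathrm{dist}(p,p')}a_{k(p')}(t+2L)+\frac{CL^2m}{n}.$$

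*If the label of the root is also revealed, the bound holds with an additional term $C\theta^{2\,\mathrm{dist}(p,o)}$.*

*Proof.* By Lemma 5 and (3), we may pass to the $\Gamma$-fresh forest, at the cost of a constant factor and the last term.

We generate that forest with decoys. For each $p'\in\bar\Gamma$, draw an independent uniform sign $\tau_{p'}$. Draw a uniform node $x_{p'}$ from community $\tau_{p'}$ and a uniform node $x'_{p'}$ from community $-\tau_{p'}$. Grow a forest from the context and all these nodes, giving $x_{p'}$ and $x'_{p'}$ height $k(p')$. Let $D$ consist of this forest, $W$ and $\pi$.

Independently, draw a broadcast process $s$ on $\bar\Gamma$ and put $z_{p'}=s_{p'}\tau_{p'}$. Name position $p'$ by $x_{p'}$ if $z_{p'}=1$, and by $x'_{p'}$ otherwise. These names form a fresh branching walk with labels $s$. By Lemma 4(a), the $\Gamma$-fresh forest is a function of $(D,z)$.

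The vector $z$ is equivalent to $z_p$ together with the edge products $Y_{ab}=z_az_b=\tau_a\tau_b\xi_{ab}$. The sign $z_p$ is independent of $(\tau,D,\xi)$, and $\xi$ is independent of $(\tau,D)$. Lemmas 2 and 1(a) therefore give

$$I(s_p;D,z)=I(\tau_p;D,Y)\le\sum_{p'\in\bar\Gamma}\theta^{2\,\mathrm{dist}(p,p')}I(\tau_{p'};D\mid\tau_{-p'}).$$

Fix $\tau_{-p'}$. Flipping $\tau_{p'}$ changes the communities of $(x_{p'},x'_{p'})$ from $(+,-)$ to $(-,+)$. Make this change in two steps, passing through $(+,+)$. Each step changes the community of one root of height $k(p')$, while at most $t+2L$ other roots have known communities.

By Lemma 4(a) and (2), each step has squared Hellinger distance at most $2a_{k(p')}(t+2L)$. Thus $I(\tau_{p'};D\mid\tau_{-p'})\le Ca_{k(p')}(t+2L)$.

Revealing the root label amounts to adding $\tau_o$ to $D$. This affects only the term $p'=o$, whose information is at most $\log 2$. ∎

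**Lemma 7.** *Let $Z$ consist of $W$, $\pi$ and the forest of a context. Put $\psi_u=\log2-H(\sigma_u\mid Z=z)$, evaluated at $z=Z$. Then*

$$\sum_{u\in V}\mathbb E\psi_u\le2m+2\sum_{\text{positions }p}\mathbb E\psi_{u_p}.$$

*Proof.* The $\psi_u$ are nonnegative and agree on the two members of a pair. Pairs that meet the forest therefore contribute at most the second term.

By Lemma 4(c), the likelihood of the forest involves only the labels of nodes that appear in it. Given $\pi$ and the forest, the orientations of the remaining pairs are thus independent and uniform. By Lemma 1(b), these pairs contribute at most $2I(\sigma;W\mid\pi,\text{forest})$. This is at most $2m$, because $W$ is independent of $(\pi,\text{forest})$ given $(G,\sigma)$. ∎

*Proof of Theorem 2.* Let $\Lambda$ denote positive integers bounded by $Ce^{C\sqrt K}$, where $C$ may increase from line to line.

**Blocks of layers.** Apply Lemma 6 with $p=o$, taking $\Gamma$ to be all positions of depth less than $\ell$. Here $L\le2S^\ell$, and the weights sum to $\sum_{i\le\ell}\kappa^i\le C\kappa^\ell$. Hence

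$$a_{k+\ell}(t)\le C\kappa^\ell a_k(t+4S^\ell)+CS^{2\ell}m/n.$$

Iterating over at most $\lceil\sqrt K\rceil$ blocks, each of at most $\lceil\sqrt K\rceil$ layers, gives

$$a_k(t)\le\Lambda\kappa^k\big(a_0(t+\Lambda)+m/n\big)\qquad(k\le K).\tag{4}$$

**Single paths.** A root of height zero reads no list. So $a_0(t)$ is the maximum of $\frac1n\sum_u\mathbb E\psi_u$ over contexts of size $t$.

Consider a position $p$ at depth $i$ in a context tree. Make the community of that tree's root uniformly random, and reveal it. Then $\mathbb E\psi_{u_p}$ is at most twice the resulting information about $\sigma_{u_p}$.

Apply Lemma 6 with $\Gamma$ equal to the proper ancestors of $p$, so that $L\le SK+1$. A position $p'\in\bar\Gamma$ at distance $r$ from $p$ has $k(p')\le\min\{K,K-i+r\}$. Consequently,

$$\theta^{2r}\kappa^{k(p')}\le\kappa^{K-i}\max\{1,(\kappa\theta^2)^i\}.$$

Together with (4), this gives

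$$\mathbb E\psi_{u_p}\le C\theta^{2i}+\Lambda\kappa^{K-i}\max\{1,(\kappa\theta^2)^i\}\big(a_0(t+\Lambda)+m/n\big).$$

There are $tS^i$ positions at depth $i$, and

$$S^i\kappa^{K-i}\max\{1,(\kappa\theta^2)^i\}\le S^K+\kappa^{2K}\le n^{1-\delta}.$$

Lemma 7 now yields

$$a_0(t)\le\frac{C(m+t\kappa^K)}{n}+t\Lambda n^{-\delta}\big(a_0(t+\Lambda)+m/n\big).\tag{5}$$

**Closing the recursion.** Since $K=O(\log n)$, we have $\Lambda=n^{o(1)}$. Start from $t\le\Lambda$ and apply (5) a total of $\lceil2/\delta\rceil$ times. For large $n$, each coefficient $t\Lambda n^{-\delta}$ that arises is at most $n^{-\delta/2}$. Bounding the last occurrence of $a_0$ by $1$ gives $a_0(t)\le\Lambda(m+\kappa^K)/n$.

Substituting this into (4) with $k=K$ and $t=0$ proves the theorem. Small $n$ are covered by increasing $C$. ∎

## D Proof of Theorem 3

Grow one tree of height $K$ from $v$, and let $\Gamma$ contain all its non-leaf positions. By Lemmas 4 and 5 and (3), we may replace it by a fresh branching walk, at the cost of a constant factor and the term $CmS^K/(n\Delta)$.

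Reveal $\pi$, and let $\tau$ denote the orientations. Write each name $u_p$ as $(a_p,z_p)$, where $a_p$ is its pair, and $z_p$ is $1$ for the smaller member and $-1$ for the larger. Then $\sigma_{u_p}=z_p\tau_{a_p}$.

Given $\pi$, the $a_p$ are independent uniform pairs. They, the root sign $z_o$, the broadcast noise $\xi$ and $(\tau,W)$ are mutually independent. Along each edge we observe

$$z_pz_{p'}=\tau_{a_p}\tau_{a_{p'}}\xi_{pp'}.$$

Predicting $\sigma_v$ is equivalent to predicting $\tau_{a_o}$. We can therefore apply Lemma 2, with $D=W$, to the multigraph on the set $U$ of pairs that appear.

We have $|U|\le2S^K\le n/4$. Condition on the open edges and on which positions share a pair. Then $\mathcal C$ and $U\setminus\mathcal C$ are uniform disjoint sets of given sizes, independent of $(\tau,W)$. Since $I(\tau;W\mid\pi)\le m$, Lemma 1(c) and concavity bound the information about $\sigma_v$ by

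$$\mathbb E\min\{1,\ 4m|\mathcal C|/n\}.\tag{6}$$

To bound $|\mathcal C|$, also open every edge between positions of depth at most $K-j$. Let $B_0,B_1,\dots$ be the resulting clusters of positions in the tree, with $o\in B_0$. Put $\chi=\sum_{r\ge1}|B_r|^2$.

The open descendants of a position of height $i\le j$ form a branching process with mean $\kappa>1$ and bounded offspring. Their total number has $L^2$ norm at most $C\kappa^i$. Every cluster other than $B_0$ has its top at height less than $j$. Hence

$$\mathbb E|B_0|\le CS^{K-j}\kappa^j,\qquad\mathbb E\chi\le C\sum_{i<j}S^{K-i}\kappa^{2i}.$$

Each pair in $\mathcal C$ is reached from $B_0$ through a chain of distinct clusters in which consecutive clusters share a pair. Fix a chain with $r$ links, and choose the two positions witnessing each link. These $r$ equalities form an acyclic system, so they hold with probability $(2/n)^r$.

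Sum over chains, witnesses and a final position. Given the clusters, the expected value of $|\mathcal C|$ is at most

$$|B_0|\sum_{r\ge0}(2\chi/n)^r,$$

which is at most $2|B_0|$ when $\chi\le n/4$. By Markov's inequality, (6) is at most $8m\,\mathbb E|B_0|/n+4\,\mathbb E\chi/n$. ∎

## E Proof of Theorem 1

When $2\gamma\beta\ge1$, put $b=(1-\beta)/(2\gamma-1)$. Then

$$0<b\le\beta,\qquad\mu=\gamma b=1-\beta+(1-\gamma)b.$$

### E.1 The lower bound

If $2\gamma\beta<1$, Theorem 2 gives

$$\mathrm{Adv}^2\le n^{o(1)}\big(n^{-\epsilon}+n^{2\gamma\beta-1}\big)=o(1).$$

Otherwise, take $0<\delta<\min\{b,\epsilon\}$ and $j=\lfloor(b-\delta)\log_Sn\rfloor$ in Theorem 3. Its three terms are $O(n^{-\epsilon+(1-\gamma)\delta})$, $O(n^{-(2\gamma-1)\delta})$ and $O(n^{-\epsilon})$. This proves (b).

### E.2 The upper bound

Put $\lambda=S\theta$, so that $\lambda^2=S\kappa$, and write $R(B)=\sum_{u\in B}\sigma_u$. We need three lemmas:

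- Lemma 8 identifies the limiting accuracy.
- Lemma 9 shows that discarding repeated nodes preserves the signal.
- Lemma 10 measures the progress made in step 4.

For the broadcast process on the infinite $S$-ary tree with root sign $+1$, the sum of the signs at depth $k$, divided by $\lambda^k$, is a martingale. Its increments have variance $O(\kappa^{-k})$. It therefore converges in $L^2$ to a variable $\Xi$ of mean $1$ [7].

**Lemma 8.** *The number $p_*=\Pr(\Xi>0)$ exceeds $1/2$.*

*Proof.* We first show that $\Xi$ has no atoms. It has the same law as $\lambda^{-1}\sum_{r=1}^S\xi_r\Xi_r$, with all variables independent. Suppose its largest atom has mass $\alpha>0$.

The atoms $p(x)$ of $\xi_1\Xi_1$ have mass at most $\alpha$. By Cauchy–Schwarz, every atom of the sum has mass at most $\sum_xp(x)^2\le\alpha$. Equality must hold, which forces $\xi_1\Xi_1$ to be uniform on finitely many points. But then the largest possible value $M>0$ of $|\Xi|$ satisfies $M=SM/\lambda>M$, a contradiction.

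Now generate the process by letting each child copy its parent with probability $\theta$, and take a new uniform sign otherwise. Write $\Xi=Z+\Xi'$, where $Z\ge0$ is the limiting contribution of positions joined to the root by copying edges. Then $\mathbb EZ=1$, and $\Xi'$ is symmetric given the copying pattern. Thus

$$\Pr(\Xi>0)-\Pr(\Xi<0)\ge\Pr(|\Xi'|<Z).$$

With positive probability, all edges in the first $\ell$ levels copy. On that event, $\lambda^\ell(Z,\Xi')$ is a sum of $S^\ell$ independent copies of $(Z,\Xi')$. The law of large numbers shows that the right side is positive. ∎

**Lemma 9.** *Let $B\subseteq A_i$ be determined by $\sigma$ and the exploration up to $A_i$. Let $B^*$ be its descendants in $A_{K-1}$. If $S^K=o(n)$, then $\mathbb E|R(A_k)|\le C\lambda^k$ for all $k<K$, and*

$$\mathbb E\Big|\frac{R(B^*)}{\lambda^{K-1}}-\frac{R(B)}{\lambda^i}\Big|\le C\kappa^{-i/2}+o(1)\Big(1+\frac{\mathbb E|R(B)|}{\lambda^i}\Big).$$

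*Proof.* Let $B_k$ be the descendants of $B$ in $A_k$, and put $\rho_k=1+\sum_{r\le k}|R(A_r)|$. Condition on $\sigma$ and the exploration up to $A_k$. The lists of $A_k$ have not been read.

Suppose one entry in these lists equals $x$. The probability that no other entry equals $x$ is $w_k(1+O(\rho_k/n))$, where $w_k=1-O(S^k/n)$ depends on neither the entry nor $x$. Indeed, this probability is a product of factors $1-(1+\theta\sigma_{u'}\sigma_x)/n$, and flipping $\sigma_x$ changes its logarithm by $O(\rho_k/n)$. Also,

$$\sum_{x\notin A_{\le k}}\sigma_xP_\sigma(u,x)=\theta\sigma_u\Big(1-\frac{|A_{\le k}|}{n}\Big)-\frac{R(A_{\le k})}{n}.$$

The conditional mean of $R(B_{k+1})$ is therefore

$$(1+O(S^k/n))\,\lambda R(B_k)+O(S^k\rho_k/n).$$

Changing one entry changes $R(B_{k+1})$ by $O(1)$. Its conditional variance is thus $O(S^k)$, by the Efron–Stein inequality. With $X_k=R(B_k)/\lambda^k$, we obtain

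$$\mathbb E|X_{k+1}-X_k|\le\frac{CS^k}{n}\Big(\mathbb E|X_k|+\frac{\mathbb E\rho_k}{\lambda^k}\Big)+C\kappa^{-k/2}.$$

First take $B=A_0$. Then $\mathbb E\rho_k\le C\lambda^k\max_{r\le k}\mathbb E|X_r|$. Since $\sum_{k<K}S^k/n=o(1)$, summation shows that this maximum is bounded. This proves the first claim. Summing the same inequality for a general $B$ proves the second. ∎

For a vector $\mathbf h$ with $\langle\mathbf h,\sigma\rangle>0$, define its *strength* to be

$$g=\langle\mathbf h,\sigma\rangle^2/\|\mathbf h\|^2\le n.$$

The initial vector has strength $m$.

**Lemma 10.** *Put $i=K-1-j$, $M=S^j$ and $Q=S^i\kappa^j$. Fix a round $t$ of step 4, and condition on $\sigma$ and everything before that round. Suppose that*

$$\Sigma:=\sum_a\theta^2R(F_{a,t})^2\ge cMQ,$$

*and that $\mathbf h$ has strength $g\ge1$ with $gQ/n\to\infty$. Then, with probability $1-o(1)$, the updated vector $\mathbf h'$ has positive inner product with $\sigma$ and strength at least*

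$$\frac{\min\{Q,\ gQ\kappa^j/n\}}{\log n}.$$

*Proof.* The histograms in this round use distinct, unread entries, so they are independent. Those for group $a$ have mean $\theta R(F_{a,t})\sigma/n$ and covariance at most $(2M/n)\mathrm{Id}$.

Let $x=\langle\mathbf h,\sigma\rangle$ and $y=\|\mathbf h\|^2$. There are at most $S^i$ groups. Hence $\mathbb E\mathbf h'=x\Sigma\sigma/n^2$, and

$$\mathrm{Cov}(\mathbf h')\preceq\Big(\frac{\Sigma x^2}{n^2}+\frac{2S^iMy}{n}\Big)\frac{2M}{n}\,\mathrm{Id}+\frac{2My\Sigma}{n^3}\,\sigma\sigma^\top.$$

Put $\bar x=\mathbb E\langle\mathbf h',\sigma\rangle=x\Sigma/n$. Using $\Sigma\ge cMQ$, $1\le g\le n$ and $Q\le n$, we get

$$\frac{\mathrm{Var}\langle\mathbf h',\sigma\rangle}{\bar x^2}\le\frac{Cn}{gQ},\qquad\frac{\mathbb E\|\mathbf h'\|^2}{\bar x^2}\le C\Big(\frac1Q+\frac{n}{gQ\kappa^j}\Big).$$

Chebyshev's and Markov's inequalities finish the proof. ∎

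*Proof of Theorem 1(a).* We may decrease $\epsilon$ so that $m=\lfloor n^{\mu+\epsilon}\rfloor\le n$. The number of rounds $T$ will be constant.

**The last step.** Any fixed number of initial levels can be coupled with a complete broadcast tree with probability $1-o(1)$. Apply Lemma 9 with $B=A_i$, letting first $n$ and then $i$ tend to infinity. This shows that $\sigma_vR(A_{K-1})/\lambda^{K-1}$ converges in law to $\Xi$.

The random coloring adds fluctuations of order $S^{K/2}=o(\lambda^K)$. So $\sigma_vR(F_0)/\lambda^{K-1}$ converges in law to $\Xi/(T+1)$.

Given $\sigma$ and the past, the statistic in step 5 has mean $\theta R(F_0)\langle\mathbf h,\sigma\rangle/n$ and variance at most $2S^K\|\mathbf h\|^2/n$. The accuracy is therefore at least $p_*-o(1)$, provided the final strength satisfies

$$g\kappa^K/n\to\infty\quad\text{in probability}.\tag{7}$$

If $2\gamma\beta\le1$, take $T=0$. Then $g=m$, and (7) holds.

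**The second regime.** Suppose $2\gamma\beta>1$. Choose $0<\delta<\min\{\epsilon,\beta-b\}$ and $j=\lceil(b+\delta)\log_Sn\rceil$. Then $i=K-1-j\to\infty$, and

$$\frac{mQ}{n}\asymp n^{\epsilon-(1-\gamma)\delta},\qquad\frac{Q\kappa^j}{n}\asymp n^{(2\gamma-1)\delta}.\tag{8}$$

We check the hypothesis on $\Sigma$. An entry at level $k$ is discarded with probability $O(S^k/n)$, so $|A_i|=(1-o(1))S^i$ in probability. By Lemma 9, $R(A_i)=o(S^i)$ in probability.

Let $B$ be the nodes of $A_i$ with label $+1$. With probability $1-o(1)$, we have $|B|\ge S^i/3$, and Lemma 9 gives $R(B^*)\ge S^i\lambda^j/4$. The coloring fluctuations are $o(S^i\lambda^j)$. Hence, for every color $t$,

$$\sum_{a\in B}R(F_{a,t})\ge cS^i\lambda^j.$$

Cauchy–Schwarz gives $\Sigma\ge cS^i\lambda^{2j}=cMQ$.

By (8) and Lemma 10, each round either multiplies the strength by at least $n^{(2\gamma-1)\delta/2}$, or leaves it at least $Q/\log n$. The condition $gQ/n\to\infty$ persists, because $g\ge\min\{m,Q/\log n\}$ and $Q^2\ge Q\kappa^j$.

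After $T=\lceil2/((2\gamma-1)\delta)\rceil$ rounds, we have $g\ge Q/\log n$ with probability $1-o(1)$. Since $\kappa^K\ge\kappa^j$, (8) gives (7). ∎
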